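\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Ch}{\operatorname{Ch}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[Recurrence of the character ratio]{Recurrence of the character ratio along Kerov's growth process for Jack measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 60F15; Secondary 60F05, 60C05, 20C30}
\keywords{Jack measure, Kerov's growth process, Character ratio, Recurrence, Local limit theorem, Renewal process}

\begin{abstract}
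Fix $\alpha>0$ and evaluate the Jack$_\alpha$ deformation of the character ratio along Kerov's growth process. We prove that it almost surely has infinitely many zeros if $\alpha$ is rational; for irrational $\alpha$ it has none. If $\alpha=a/b$ in lowest terms, the number of zeros up to time $n$ is almost surely asymptotic to $\log n/\sqrt{\pi ab}$ and satisfies a central limit theorem, and the ratios of successive zeros are asymptotically independent with an explicit law. In the Plancherel case $\alpha=1$, the transposition is the only cycle of fixed length on which the character vanishes infinitely often. The main tool is a local limit theorem that holds conditionally on the past of the process.
\end{abstract}

\maketitle

\section{Introduction and the main results}

Jack measures deform the Plancherel measure of the symmetric group and are discrete counterparts of the Gaussian $\beta$-ensembles. For $\alpha>0$, the Jack$_\alpha$ measure gives a partition $\lambda$ of $n$ the probability
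\[
\PP_\alpha(\lambda)=\frac{\alpha^n n!}{\prod_{s\in\lambda}(\alpha\,\mathrm{arm}(s)+\mathrm{leg}(s)+1)(\alpha\,\mathrm{arm}(s)+\mathrm{leg}(s)+\alpha)}.
\]
Kerov \cite{K00} constructed a Markov chain $\emptyset=\lambda(0)\subset\lambda(1)\subset\cdots$ that adds one box at each step and has this law at time $n$. Write $(\F_n)$ for its filtration. The \emph{content} of the box in row $i$ and column $j$ is $\alpha(j-1)-(i-1)$. Let $X_n$ be the content of the $n$-th box added, and put
\[
S_n=X_1+\dots+X_n,\qquad W_{n,\alpha}=\frac{S_n}{\sqrt{\alpha\binom n2}}\quad(n\ge2).
\]
When $\alpha=1$, the chain is the sequence of Robinson--Schensted shapes of an i.i.d.\ uniform sequence, and $S_n/\binom n2$ is the character ratio $\chi^{\lambda(n)}(12)/\dim\lambda(n)$.

The asymptotic normality of $W_{n,1}$ is due to Kerov \cite{K93}. Fulman \cite{F04} treated general $\alpha$ with an exchangeable pair. He then observed that $S_n$ is a martingale \cite{F06a} and obtained the rate $n^{-1/2}$ \cite{F06b}. Chen, Rai\v{c} and Th\`anh \cite{CRT} proved non-uniform bounds by zero-bias couplings. Th\`anh and Tu recovered the following one from their theorem on unbounded exchangeable pairs.

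\begin{theorem}[\cite{CRT,TT}]\label{thm.old}
If $p\ge2$, $n\ge3$ and $\log^2n/n\le\alpha\le n/\log^2n$, then
\[
|\PP(W_{n,\alpha}\le z)-\Phi(z)|\le\frac{C(p)}{(1+|z|)^p\sqrt n},\qquad z\in\R,
\]
where $\Phi$ is the standard normal distribution function.
\end{theorem}

In these works the growth process serves to study a single value of $n$. We ask instead about the whole trajectory: \emph{does $W_{n,\alpha}$ return to zero infinitely often?} We have not found this question in the literature. It is a borderline one. The standard deviation of $S_n$ has order $n$, so one expects $\PP(S_n=0)$ to have order $1/n$, as for the planar random walk. Theorem \ref{thm.old} gives only $\PP(S_n=0)=O(n^{-1/2})$ and no lower bound. Moreover, $S_n$ is not a Markov chain. A return must therefore be analysed conditionally on the whole diagram at the previous return.

For a bounded interval $I$, let $|I|_\alpha$ be its length if $\alpha$ is irrational. If $\alpha=a/b$, always written in lowest terms, then $S_n\in b^{-1}\Z$, and we let $|I|_\alpha=b^{-1}\#(I\cap b^{-1}\Z)$. Our main result is the following.

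\begin{theorem}\label{thm.main}
Fix $\alpha>0$, a bounded interval $I$ and a set $\mathcal N$ of positive integers. Put $\Sigma_n=\sum_{m\in\mathcal N,\,m\le n}1/m$. If $\Sigma_n$ is bounded, then almost surely $S_m\in I$ for only finitely many $m\in\mathcal N$. Otherwise,
\[
\lim_{n\to\infty}\frac{\#\{m\in\mathcal N:\ m\le n,\ S_m\in I\}}{\Sigma_n}=\frac{|I|_\alpha}{\sqrt{\pi\alpha}}\qquad\text{almost surely.}
\]
In particular, for $\alpha=a/b$, the number of $m\le n$ with $W_{m,\alpha}=0$ is almost surely asymptotic to $\log n/\sqrt{\pi ab}$.
\end{theorem}

For example, when $\alpha=1$, the character $\chi^{\lambda(n)}(12)$ almost surely vanishes for infinitely many primes $n$, but for only finitely many squares. For irrational $\alpha$, the sum $S_n=\alpha\sum_i\binom{\lambda_i(n)}2-\sum_j\binom{\lambda'_j(n)}2$ is nonzero for all $n\ge2$, while the theorem shows that its values are almost surely dense in $\R$.

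Call $\Theta>0$ \emph{admissible} if $\alpha$ is irrational, or if $\alpha=a/b$ and $\Theta<2\pi b$. Let $\mathcal H$ consist of the continuous real functions $h$ with $h(s)=O((1+s^2)^{-1})$ whose Fourier transform $\hat h(\theta)=\int h(s)e^{-\ii\theta s}ds$ vanishes outside $[-\Theta,\Theta]$ for some admissible $\Theta$. Events indexed by $n$ hold \emph{with overwhelming probability} (w.o.p.) if they fail with probability $O(n^{-D})$ for every $D$. Theorem \ref{thm.main} rests on the next result.

\begin{theorem}\label{thm.llt}
Fix $\alpha>0$ and $h\in\mathcal H$. There is a constant $C$ such that w.o.p., for all $0\le m\le n-n^{1/4}$ and all $x\in\R$,
\[
\left|\E\big(h(S_n-x)\mid\F_m\big)-\frac{e^{-(x-S_m)^2/(2v)}}{\sqrt{2\pi v}}\int h\right|\le\frac{Cn^{-1/50}}{\sqrt v},
\]
where $v=\alpha\binom n2-\alpha\binom m2$.
\end{theorem}

We give two applications. For rational $\alpha$, Theorem \ref{thm.gaps} shows that on a logarithmic time scale the zeros behave asymptotically like an explicit renewal process, and it gives a central limit theorem for their number. For $\alpha=1$, Theorem \ref{thm.cycles} shows that the character on a cycle of fixed length $k\ge3$ almost surely vanishes only finitely often.

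Several ideas in the proofs are classical. Theorem \ref{thm.main} is an almost sure local limit theorem of the kind proved for independent summands by Chung and Erd\H{o}s \cite{CE} and by Denker and Koch \cite{DK}. The proof of Theorem \ref{thm.llt} uses Lindeberg's replacement method. Lemma \ref{lem.atoms} is a higher-moment relative of the argument of Vershik and Kerov \cite{VK} for the first row, and Lemma \ref{lem.fourier} uses a counting argument in the spirit of Kesten's pattern theorem \cite{Kes}.

From now on $\alpha$ is fixed. The positive constants $C,c$ may vary between occurrences and may depend on $\alpha$ and on other fixed parameters, but not on $m,n,x,\theta$ or the partition. We assume that $n$ is large whenever this is needed, and we do not optimize exponents.

Section \ref{sec.proof} states four lemmas and proves Theorems \ref{thm.llt} and \ref{thm.main}. Section \ref{sec.appl} contains the applications. The four lemmas are proved in the Appendix.

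\section{Proof of the main results}\label{sec.proof}

We first recall Kerov's description of the chain \cite{K00}. Let $\A_\lambda$ be the set of contents of the boxes that can be added to $\lambda$, and write $\lambda+x$ for the result of adding the box of content $x$. Let $\B_\lambda$ be the set of numbers $x+\alpha-1$, where $x$ is the content of a removable box. These two sets interlace, and distinct points of their union are at least $\min(1,\alpha)$ apart. The extreme points of $\A_\lambda$ are $-\lambda_1'$ and $\alpha\lambda_1$, and its points are at least $1+\alpha$ apart. The expansions
\begin{equation}\label{eq.G}
\begin{gathered}
G_\lambda(z):=\frac{\prod_{y\in\B_\lambda}(z-y)}{\prod_{x\in\A_\lambda}(z-x)}=\sum_{x\in\A_\lambda}\frac{p_\lambda(x)}{z-x},\\
\frac1{G_\lambda(z)}=z-\alpha|\lambda|\sum_{y\in\B_\lambda}\frac{q_\lambda(y)}{z-y}
\end{gathered}
\end{equation}
define probability vectors $p_\lambda$ and $q_\lambda$. They are the forward and backward transition probabilities:
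\begin{equation}\label{eq.balance}
\begin{gathered}
\PP(X_{n+1}=x\mid\F_n)=p_{\lambda(n)}(x),\\
\PP_\alpha(\lambda)\,p_\lambda(x)=\PP_\alpha(\lambda+x)\,q_{\lambda+x}(x+\alpha-1).
\end{gathered}
\end{equation}
Adding a box has the effect
\begin{equation}\label{eq.R}
\begin{gathered}
G_{\lambda+x}(z)=G_\lambda(z)R(z-x),\\
R(u)=\frac{u(u-\alpha+1)}{(u-\alpha)(u+1)}=1+\frac{\alpha}{(u-\alpha)(u+1)}.
\end{gathered}
\end{equation}
Put $\mu_\lambda=\sum_xp_\lambda(x)\delta_x$, $\hat\mu_\lambda(\theta)=\int e^{\ii\theta x}\mu_\lambda(dx)$ and $M_\lambda=\max_xp_\lambda(x)$. By \eqref{eq.G}, $\mu_\lambda$ has mean $0$ and variance $\alpha|\lambda|$. Let $L=2e\sqrt\alpha$, and let $\|\cdot\|$ denote the total variation norm.

\begin{lemma}\label{lem.step}
For $x\in\A_\lambda$ and $w,\theta\in\R$, we have $\|\mu_{\lambda+x}-\mu_\lambda\|=2p_\lambda(x)$,
\[
|(\mu_{\lambda+x}-\mu_\lambda)(\{w\})|\le\frac{CM_\lambda}{1+(w-x)^2},\qquad
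|\hat\mu_{\lambda+x}(\theta)-\hat\mu_\lambda(\theta)|\le\frac{\alpha\theta^2}2.
\]
\end{lemma}

\begin{lemma}\label{lem.support}
With overwhelming probability, $\A_{\lambda(n)}\subset[-L\sqrt n,L\sqrt n]$.
\end{lemma}

\begin{lemma}\label{lem.atoms}
Let $\ep>0$. With overwhelming probability, $M_{\lambda(n)}\le n^{-1/2+\ep}$ and
\[
n^{-1/2-\ep}\le|G_{\lambda(n)}(u+\ii)|\le n^{-1/2+\ep}\qquad\text{for }|u|\le2L\sqrt n.
\]
\end{lemma}

The last lemma says that the law of the next step is not concentrated near an arithmetic progression, except for the one forced by a rational $\alpha$.

\begin{lemma}\label{lem.fourier}
Let $0<\ep<1/20$ and let $\Theta$ be admissible. With overwhelming probability,
\[
|\hat\mu_{\lambda(n)}(\theta)|\le1-n^{-18\ep}\qquad\text{for all }n^{-1/2-\ep}\le|\theta|\le\Theta.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm.llt}]
Write $\mu_t=\mu_{\lambda(t)}$ and put
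\[
\ell=n-m,\qquad\theta_0=\frac1{2L\sqrt n},\qquad M=n^{-49/100},\qquad k=\lceil n^{1/50}\rceil.
\]
Note that $v\asymp\ell n$. Let $\Omega_n$ be the event that, for every $t\in[n/2,n]$,
\[
\A_{\lambda(t)}\subset[-L\sqrt n,L\sqrt n],\qquad M_{\lambda(t)}\le M,\qquad\sup_{\theta_0\le|\theta|\le\Theta}|\hat\mu_t(\theta)|\le1-n^{-1/100}.
\]
On $\Omega_n$ the first property holds for all $t\le n$, since the diagrams increase. By Lemmas \ref{lem.support}--\ref{lem.fourier}, $\Omega_n$ holds w.o.p. Hence, by Markov's inequality, so does the event
\begin{equation}\label{eq.beta}
\PP(\Omega_n^c\mid\F_m)\le n^{-10}\qquad\text{for all }m\le n.
\end{equation}
We work on this event.

\emph{Step 1: low frequencies.} Let $\phi(\theta)=\E(e^{\ii\theta(S_n-S_m)}\mid\F_m)$. We claim that
\begin{equation}\label{eq.low}
\int_{|\theta|\le\theta_0}|\phi(\theta)-e^{-v\theta^2/2}|\,d\theta\le Cn^{-1/50}v^{-1/2}.
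\end{equation}
On $\Omega_n$, Taylor's formula gives $|\hat\mu_t(\theta)-e^{-\alpha t\theta^2/2}|\le Cn^{3/2}|\theta|^3$ for $t\le n$ and $|\theta|\le\theta_0$. Conditioning successively on $\F_{n-1},\dots,\F_m$, we get
\[
|\phi(\theta)-e^{-v\theta^2/2}|\le C\ell n^{3/2}|\theta|^3+2n^{-9}.
\]
The range $|\theta|\le\theta_1:=\ell^{1/10}v^{-1/2}$ thus contributes at most $C\ell^{-1/10}v^{-1/2}$.

For larger $\theta$ we freeze the law of the last $r$ steps. Put $\psi=\hat\mu_{n-r}(\theta)$. Lemma \ref{lem.step} gives $|\hat\mu_t(\theta)-\psi|\le\alpha r\theta^2/2$ for $n-r\le t<n$. Successive conditioning then yields, for all $\theta$ and all $r\le n$,
\begin{equation}\label{eq.freeze}
\big|\E(e^{\ii\theta(S_n-S_{n-r})}\mid\F_{n-r})-\psi^r\big|\le\frac{\alpha r\theta^2}2\sum_{j=0}^{r-1}|\psi|^j.
\end{equation}
For $\theta_1\le|\theta|\le\theta_0$ take $r=\lceil\log^2n/(n\theta^2)\rceil$. Then $r\le\ell/2$, so $n-r\ge\max(m,n/2)$. On $\Omega_n$,
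\[
1-|\psi|^2=\iint\big(1-\cos\theta(w-w')\big)\,\mu_{n-r}(dw)\,\mu_{n-r}(dw')\ge cn\theta^2,
\]
because $|\theta(w-w')|\le1$ on the support. Therefore
\[
|\phi(\theta)|\le e^{-c\log^2n}+\frac{C\log^2n}{(n\theta)^2}+n^{-10}.
\]
The integral of this bound over $\theta_1\le|\theta|\le\theta_0$ is at most $C\ell^{-1/10}v^{-1/2}\log^2n$, and the Gaussian tail is smaller still. Since $\ell\ge n^{1/4}$, \eqref{eq.low} follows.

Esseen's inequality \cite{Es} bounds the probability of any interval of length $2\rho$ by $C\rho$ times the integral over $[-1/\rho,1/\rho]$ of the modulus of the characteristic function. With \eqref{eq.low} it gives
\begin{equation}\label{eq.conc}
\sup_x\PP(|S_n-x|\le2n^{3/4}\mid\F_m)\le Cn^{3/4}v^{-1/2}.
\end{equation}

\emph{Step 2: replacing the last $k$ steps.} Let $t=n-k$ and $g=h(\cdot-x)$. For a finite signed measure $\nu$, write $\nu g(s)=\int g(s+w)\nu(dw)$; these operators commute. Put $Q=\mu_t^{\,k}g(S_t)$. By telescoping,
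\begin{equation}\label{eq.tele}
\E(g(S_n)\mid\F_t)-Q=\sum_{j=0}^{k-1}\E\big((\mu_{t+j}-\mu_t)\,\mu_t^{\,k-1-j}g(S_{t+j})\mid\F_t\big).
\end{equation}
On $\Omega_n$, for $j\le k$, we have $\|\mu_{t+j}-\mu_t\|\le2kM$ by Lemma \ref{lem.step}. We also have $\sup|\mu_{t+j}g|\le CM$, since the atoms are separated and $h$ decays quadratically. So the integrands with $j\le k-2$ are at most $CkM^2$ in modulus on $\Omega_n$.

For $j=k-1$, condition first on $\F_{n-2}$. With $\lambda=\lambda(n-2)$, this gives
\[
(\mu_{n-2}-\mu_t)\,\mu_{n-2}g(S_{n-2})+\sum_{w\in\A_\lambda}p_\lambda(w)\,(\mu_{\lambda+w}-\mu_\lambda)g(S_{n-2}+w).
\]
On $\Omega_n$ the first term is again at most $CkM^2$ in modulus. Put $s=S_{n-2}-x$. By Lemma \ref{lem.step}, the modulus of the second term is at most
\begin{align*}
&CM^2\sum_{w\in\A_\lambda}\ \sum_{w'\in\A_{\lambda+w}\cup\{w\}}\frac1{(1+(w'-w)^2)(1+(s+w+w')^2)}\\
&\qquad\le CM^2\sum_{w\in\A_\lambda}\frac1{1+(s+2w)^2}\le CM^2.
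\end{align*}
Hence \eqref{eq.tele} is at most $Ck^2M^2+Ck\,\PP(\Omega_n^c\mid\F_t)$ in modulus.

We use this bound when $|S_t-x|\le n^{3/4}$. On $\Omega_n$, any sum of $k$ of the steps in question has modulus at most $kL\sqrt n\le n^{3/4}/2$. So on $\Omega_n$, the condition $|S_t-x|\le n^{3/4}$ implies $|S_n-x|\le2n^{3/4}$, and its failure implies $|g(S_n)|+|Q|\le Cn^{-3/2}$. By \eqref{eq.beta} and \eqref{eq.conc},
\begin{equation}\label{eq.replace}
|\E(g(S_n)-Q\mid\F_m)|\le Ck^2M^2n^{3/4}v^{-1/2}+Cn^{-3/2}\le Cn^{-1/10}v^{-1/2}.
\end{equation}

\emph{Step 3: Fourier inversion.} We have
\[
Q=\frac1{2\pi}\int_{-\Theta}^{\Theta}\hat h(\theta)\,e^{\ii\theta(S_t-x)}\,\hat\mu_t(\theta)^k\,d\theta.
\]
On $\Omega_n$, the range $|\theta|\ge\theta_0$ contributes at most $C\exp(-n^{1/100})$. On the remaining range, apply \eqref{eq.freeze} with $r=k$. The resulting error is at most $Ck^2\theta_0^3$, so
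\[
\E(Q\mid\F_m)=\frac1{2\pi}\int_{|\theta|\le\theta_0}\hat h(\theta)\,e^{\ii\theta(S_m-x)}\phi(\theta)\,d\theta+O(k^2n^{-3/2}).
\]
Now use \eqref{eq.low}, \eqref{eq.replace}, the bound $v\le Cn^2$ and the inequality $|\hat h(\theta)-\hat h(0)|\le C|\theta|^{1/2}$. This completes the proof.
\end{proof}

For $h\in\mathcal H$, put $\gamma_h=(\pi\alpha)^{-1/2}\int h$ and
\begin{equation}\label{eq.delta}
\delta_m=\sum_{n>m}\left|\E(h(S_n)\mid\F_m)-\frac{\gamma_h}{\sqrt{n^2-m^2}}\right|.
\end{equation}

\begin{lemma}\label{lem.two}
For $h\in\mathcal H$ and $m\ge1$,
\[
\E h(S_m)=\frac{\gamma_h}m+O(m^{-51/50}),\qquad\E|h(S_m)|\le\frac Cm,\qquad\E\big(|h(S_m)|\,\delta_m\big)\le Cm^{-51/50}.
\]
\end{lemma}

\begin{proof}
The first estimate is Theorem \ref{thm.llt} with conditioning on the trivial $\sigma$-field $\F_0$. The same theorem, applied to $(\sin s/s)^2$, gives $\sup_x\PP(|S_m-x|\le1)\le C/m$. This implies the second estimate.

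For the third, note that $2\pi v=\pi\alpha(n^2-m^2)(1-1/(n+m))$. If $n-m\ge n^{1/4}$, Theorem \ref{thm.llt} shows that w.o.p.\ the $n$-th term of \eqref{eq.delta} is at most
\[
Cn^{-1/50}(n^2-m^2)^{-1/2}+CS_m^2(n^2-m^2)^{-3/2}.
\]
These bounds sum to at most $Cm^{-1/50}+CS_m^2m^{-3/2}$, and $|h(S_m)|S_m^2\le C$. There are $O(m^{1/4})$ remaining values of $n$. For these we use
\[
\E(|h(S_n)|\mid\F_m)\le C\,\E(M_{\lambda(n-1)}\mid\F_m),
\]
so on the event \eqref{eq.beta} the term is at most $Cm^{-49/100}$. All terms are bounded, so the exceptional events contribute $O(m^{-D})$ to the expectation for every $D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
Since $\PP(S_m\in I)\le C/m$, the first assertion follows from the Borel--Cantelli lemma. Suppose that $\Sigma_n\to\infty$. For $h\in\mathcal H$, let $Y_n=\sum_{m\in\mathcal N,\,m\le n}h(S_m)$. Lemma \ref{lem.two} gives $\E Y_n=\gamma_h\Sigma_n+O(1)$. Since $\sum_{n>m}((n^2-m^2)^{-1/2}-n^{-1})\le\log2$, it also gives
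\[
\sum_{n\ge m}|\operatorname{Cov}(h(S_m),h(S_n))|\le\frac Cm.
\]
Thus $\operatorname{Var}Y_n\le C\Sigma_n$. Let $n_j$ be the first $n$ with $\Sigma_n\ge j^2$. By Chebyshev's inequality and the Borel--Cantelli lemma, $Y_{n_j}/\Sigma_{n_j}\to\gamma_h$ almost surely.

If $\alpha=a/b$, the function
\begin{equation}\label{eq.h0}
h_0(s)=\frac{\sin\pi bs}{\pi bs}\cdot\frac{\sin(\pi bs/2)}{\pi bs/2}
\end{equation}
belongs to $\mathcal H$, with $\Theta=3\pi b/2$. It has integral $1/b$ and equals $\mathbf 1(s=0)$ on $b^{-1}\Z$. We take $h=\sum_{x\in I\cap b^{-1}\Z}h_0(\cdot-x)$. If $\alpha$ is irrational, Selberg's functions \cite{Va} provide $h^\pm\in\mathcal H$ with $h^-\le\mathbf 1_I\le h^+$ and $\int(h^+-h^-)$ arbitrarily small.

In both cases the asserted limit holds along $(n_j)$. It then holds along all $n$, because the counting function is nondecreasing and $\Sigma_{n_{j+1}}/\Sigma_{n_j}\to1$.
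\end{proof}

\section{Applications}\label{sec.appl}

\subsection{The spacing of the zeros}

Let $\alpha=a/b$ and $\gamma=(\pi ab)^{-1/2}$. Let $1=T_1<T_2<\cdots$ be the times $n\ge1$ at which $S_n=0$. They are almost surely finite by Theorem \ref{thm.main}. Put $\xi_j=\log(T_{j+1}/T_j)$ and $N_n=\#\{j:T_j\le n\}$.

\begin{theorem}\label{thm.gaps}
Let $\alpha=a/b$ in lowest terms. For each fixed $r$, as $j\to\infty$, the vector $(\xi_j,\dots,\xi_{j+r})$ converges in law to a vector of independent copies of a random variable $\xi$ with
\[
\E e^{-s\xi}=F(s):=\frac{\Gamma(s/2)}{\Gamma(s/2)+2\sqrt{ab}\;\Gamma((s+1)/2)},\qquad s>0.
\]
Moreover, $(N_n-\gamma\log n)/\sqrt{\log n}$ converges in law to a centred normal variable with variance $\gamma+2\gamma^2\log2$.
\end{theorem}

\begin{proof}
Use Lemma \ref{lem.two} with the function $h_0$ of \eqref{eq.h0}, for which $\gamma_{h_0}=\gamma$. For $\re s>0$, put
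\[
U(s)=\gamma\int_0^\infty\frac{e^{-st}\,dt}{\sqrt{1-e^{-2t}}}=\frac{\Gamma(s/2)}{2\sqrt{ab}\;\Gamma((s+1)/2)}=\gamma\sum_{l\ge0}\binom{2l}{l}\frac{4^{-l}}{s+2l}.
\]
Then $F=U/(1+U)$. The series shows that $\re U\ge0$, so $|1+U|\ge1$ and $|F|\le1$. Comparing a sum with an integral gives
\[
\left|\sum_{n>m}\frac{\gamma\,(m/n)^s}{\sqrt{n^2-m^2}}-U(s)\right|\le C(1+|s|)m^{-1/2}.
\]
Consequently, $U_j(s):=\E\big(\sum_{l>j}(T_j/T_l)^s\mid\F_{T_j}\big)$ satisfies
\[
|U_j(s)-U(s)|\le(1+|s|)\ep_j,\qquad\ep_j:=\delta_{T_j}+CT_j^{-1/2}.
\]
These errors are summable in mean, by Lemma \ref{lem.two}:
\[
\sum_j\E\ep_j=\sum_m\E\big((\delta_m+Cm^{-1/2})\mathbf 1(S_m=0)\big)<\infty.
\]
Splitting off the first return gives $U_j(s)=\E\big(e^{-s\xi_j}(1+U_{j+1}(s))\mid\F_{T_j}\big)$. Hence
\[
\big|\E(e^{-s\xi_j}\mid\F_{T_j})-F(s)\big|\le(1+|s|)\big(\ep_j+\E(\ep_{j+1}\mid\F_{T_j})\big).
\]
Iterating this, we obtain, for $J\ge j$ and $\re s_l>0$,
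\begin{equation}\label{eq.renew}
\left|\E\prod_{l=j}^Je^{-s_l\xi_l}-\prod_{l=j}^JF(s_l)\right|\le2\big(1+\max_l|s_l|\big)\sum_{l\ge j}\E\ep_l.
\end{equation}
Since $F(0+)=1$, the continuity theorem for Laplace transforms yields both the existence of $\xi$ and the first assertion.

By continuity, \eqref{eq.renew} also holds for imaginary $s_l$. The function $F$ is analytic near $0$, and $U(s)=\gamma(s^{-1}+\log2+O(s))$. It follows that
\[
\E\xi=\frac1\gamma,\qquad\operatorname{Var}\xi=\frac1{\gamma^2}+\frac{2\log2}{\gamma}.
\]
Take $s_l=\ii u/\sqrt J$ in \eqref{eq.renew}, let $J\to\infty$, and then let $j\to\infty$. This shows that $(\log T_J-J/\gamma)/\sqrt J$ converges in law to a centred normal variable with variance $\operatorname{Var}\xi$. Finally, $\{N_n<J\}=\{T_J>n\}$, which gives the central limit theorem for $N_n$ with variance $\gamma^3\operatorname{Var}\xi$.
\end{proof}

\subsection{Characters of the symmetric group on cycles}

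Let $\alpha=1$. For $\lambda\vdash n$ and $k\le n$, put
\[
\Ch_k(\lambda)=n(n-1)\cdots(n-k+1)\,\frac{\chi^\lambda((1\,2\cdots k))}{\dim\lambda}.
\]
The following dichotomy resembles P\'olya's theorem on random walks.

\begin{theorem}\label{thm.cycles}
Let $\alpha=1$ and fix $k\ge2$. The probability that $\Ch_k(\lambda(n))=0$ for infinitely many $n$ is $1$ if $k=2$, and $0$ if $k\ge3$.
\end{theorem}

\begin{proof}
The case $k=2$ is contained in Theorem \ref{thm.main}. Let $k\ge3$. We use three known results.

First, Frobenius' formula, in the form given in \cite{Bi}, reads
\[
k\,\Ch_k(\lambda)=-[z^{-1}]\prod_{j=0}^{k-1}\frac1{G_\lambda(z-j)},
\]
where the product is expanded at infinity. Second, the law of $\Ch_k(\lambda(n))/\sqrt{kn^k}$ is within $O(n^{-1/4})$ of the standard normal law in Kolmogorov distance \cite{DF}. Third, an absolutely irreducible integer polynomial of degree $d\ge2$ in three variables has $O(B^{1+1/d+\ep})$ integer zeros in $[-B,B]^3$, with a constant depending only on $d$ and $\ep$ \cite{Pi}.

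Let $\lambda=\lambda(n-3)$ satisfy the conclusions of Lemmas \ref{lem.support} and \ref{lem.atoms}. By \eqref{eq.R}, $1/G_\lambda(z)=z\prod_w(1-(z-w)^{-2})$, where $w$ runs over the contents of the boxes of $\lambda$. So the product in Frobenius' formula equals $\sum_{j\ge0}a_jz^{k-j}$, with $a_0=1$ and integers $a_j=O(n^{j/2})$.

The next three contents $x=(x_1,x_2,x_3)$ are integers of modulus at most $B=2L\sqrt n$. Adding these boxes multiplies the product by
\[
\prod_{i=1}^3\prod_{j=0}^{k-1}\big(1-(z-j-x_i)^{-2}\big)=1+\sum_{l\ge0}b_l(x)z^{-l-2},
\]
where $b_l$ is an integer polynomial of degree $l$ with leading form $-k(l+1)\sum_ix_i^l$. Therefore
\[
k\,\Ch_k(\lambda(n))=k\,\Ch_k(\lambda)-\sum_{j+l=k-1}a_jb_l(x).
\]
The last sum is $O(n^{(k-1)/2})$, so a zero at time $n$ requires $|\Ch_k(\lambda)|\le Cn^{(k-1)/2}$. This event has probability $O(n^{-1/4})$.

Given $\lambda$, the right-hand side is a polynomial in $x$ with leading form $k^2\sum_ix_i^{k-1}$. This form is absolutely irreducible, and hence so is the polynomial. For $k\ge4$ it thus has $O(B^{4/3+\ep})$ integer zeros in $[-B,B]^3$. For $k=3$, the classical identity $\Ch_3(\lambda(n))=3\sum_{t\le n}X_t^2-3\binom n2$ shows that a zero prescribes the value of $x_1^2+x_2^2+x_3^2$. The divisor bound then leaves $O(B^{1+\ep})$ solutions.

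By Lemma \ref{lem.step}, $M_{\lambda+w}\le2M_\lambda$, so each triple has conditional probability at most $CM_\lambda^3$. Altogether,
\[
\PP(\Ch_k(\lambda(n))=0)\le Cn^{-1/4}\,n^{2/3+\ep}\,n^{-3/2+3\ep}=Cn^{-13/12+4\ep}.
\]
This is summable for small $\ep$, and the Borel--Cantelli lemma applies.
\end{proof}

\appendix
\section{Proofs of the four lemmas}

\begin{proof}[Proof of Lemma \ref{lem.step}]
For $w\in\A_\lambda\setminus\{x\}$, \eqref{eq.R} gives $p_{\lambda+x}(w)=p_\lambda(w)R(w-x)$. Since $|w-x|\ge1+\alpha$, we have $0<R(w-x)-1\le C/(1+(w-x)^2)$. The atom at $x$ disappears, and new atoms can occur only at $x+\alpha$ and $x-1$. Thus the negative part of $\mu_{\lambda+x}-\mu_\lambda$ is $p_\lambda(x)\delta_x$, and the positive part has the same mass. This proves the first two assertions.

Next, \eqref{eq.R} gives
\[
G_{\lambda+x}(z)-G_\lambda(z)=\alpha\int\frac{\mu_\lambda(dw)}{(z-w)(z-x-\alpha)(z-x+1)}.
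\]
Integrate against $f(z)=e^{\ii\theta z}$ over a large circle. Then $\hat\mu_{\lambda+x}(\theta)-\hat\mu_\lambda(\theta)$ equals $\alpha\int f[w,x+\alpha,x-1]\,\mu_\lambda(dw)$, where the integrand is a second divided difference. Its modulus is at most $\frac12\sup_\R|f''|=\theta^2/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.support}]
This estimate is essentially in \cite{F04}. Deleting a first row of length $k$ leaves the other arms and legs unchanged. Summing over the remaining diagram, we get
\[
\PP(\lambda_1(n)=k)\le\frac{\alpha^kn^k}{\prod_{j=0}^{k-1}(\alpha j+1)(\alpha j+\alpha)}\le\alpha k\left(\frac{e^2n}{\alpha k^2}\right)^k.
\]
This is at most $\alpha k4^{-k}$ when $\alpha k\ge L\sqrt n$. Transposition exchanges $\alpha$ and $1/\alpha$, which gives the bound for the first column.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.atoms}]
Let $M'_\lambda=\max_yq_\lambda(y)$. For $\lambda\vdash n$ and $\im z\ge1$, \eqref{eq.G} and the separation of the poles give
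\begin{equation}\label{eq.log}
|G_\lambda(z)|\le CM_\lambda\log n,\qquad|1/G_\lambda(z)|\le|z|+CnM'_\lambda\log n.
\end{equation}
As $\ep$ is arbitrary, it suffices to prove that $M_{\lambda(n)}$ and $M'_{\lambda(n)}$ are w.o.p.\ less than $\tau:=n^{-1/2+\ep}$. The idea is that a large forward probability near a point forces a small backward probability there, and conversely.

Fix an integer $K$ and one of the at most $(n+1)^2$ possible positions $u$ of a pole or zero of $G_\lambda$. Put $\eta=\log^2n$, $z=u+\ii\eta$ and $\kappa(x)=\eta/((x-u)^2+\eta^2)$. Then $\kappa(x)\asymp\kappa(x+\alpha-1)$, and for every partition $\Lambda$,
\begin{equation}\label{eq.poisson}
\begin{gathered}
\sum_xp_\Lambda(x)\kappa(x)=|\im G_\Lambda(z)|,\\
\alpha|\Lambda|\sum_yq_\Lambda(y)\kappa(y)=\im\frac1{G_\Lambda(z)}-\eta.
\end{gathered}
\end{equation}
By \eqref{eq.R}, adding or removing at most $K$ boxes multiplies $G_\Lambda(z)$ by $1+O(\eta^{-2})$.

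Let $E_u$ be the event that $p_\lambda(u)=M_\lambda\ge\tau$ for $\lambda=\lambda(n)$. On $E_u$ we have $|\im G_\lambda(z)|\ge M_\lambda/\eta$. By \eqref{eq.log}, adding at most $K$ boxes changes $G_\lambda(z)$ by at most $CM_\lambda\eta^{-2}\log n\le M_\lambda/(2\eta)$. So on $E_u$, the partitions $\lambda(n),\dots,\lambda(n+K)$ all belong to
\[
\mathcal C=\{\Lambda:|\im G_\Lambda(z)|\ge\tau/(2\eta)\}.
\]
Consider
\[
Y=\prod_{t=n+1}^{n+K}\kappa(X_t)\,\mathbf 1(\lambda(t)\in\mathcal C).
\]
Running the chain forward and using \eqref{eq.poisson} gives $\E Y\ge\PP(E_u)(\tau/(2\eta))^K$. On the other hand, $|1/G_\Lambda(z)|\le2\eta/\tau$ on $\mathcal C$. Running the chain backward, by \eqref{eq.balance} and \eqref{eq.poisson}, therefore gives $\E Y\le(C\eta/(n\tau))^K$. Thus
\begin{equation}\label{eq.Eu}
\PP(E_u)\le(C\eta^2n^{-2\ep})^K.
\end{equation}

Now let $|u|\le L\sqrt n$, and let $E'_u$ be the event that $q_\lambda(u)=M'_\lambda\ge\tau$ for $\lambda=\lambda(n)$. On $E_u'$ we have $\im(1/G_\lambda(z))-\eta\ge\alpha nM'_\lambda/\eta$, while \eqref{eq.log} gives $|1/G_\lambda(z)|\le CnM'_\lambda\log n$. As before, $\lambda(n-K),\dots,\lambda(n)$ then all belong to
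\[
\mathcal C'=\{\Lambda:\im(1/G_\Lambda(z))-\eta\ge\alpha n\tau/(2\eta)\}.
\]
Let $Y'=\prod_{t=n-K+1}^n\kappa(X_t)\mathbf 1(\lambda(t-1)\in\mathcal C')$. Running the chain backward gives $\E Y'\ge\PP(E'_u)(c\tau/\eta)^K$. Since $|G_\Lambda(z)|\le2\eta/(\alpha n\tau)$ on $\mathcal C'$, running it forward gives $\E Y'\le(C\eta/(n\tau))^K$. So \eqref{eq.Eu} also holds for $E'_u$.

Sum over $u$ and use Lemma \ref{lem.support}. Since $K$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.fourier}]
Call $\lambda\vdash n$ \emph{regular} if it satisfies the conclusions of Lemmas \ref{lem.support} and \ref{lem.atoms}. We first note that, for every partition $\Lambda$, every $x\in\A_\Lambda$ and every $y\in\B_\Lambda$,
\begin{equation}\label{eq.compare}
p_\Lambda(x)\asymp|G_\Lambda(x+\ii)|,\qquad|\Lambda|\,q_\Lambda(y)\asymp1/|G_\Lambda(y+\ii)|.
\end{equation}
Indeed, compare the residues in \eqref{eq.G} with the product formula for $G_\Lambda$. Up to a constant, the ratio of the two sides is a quotient of two products of the form $\prod_w(1+(u-w)^{-2})^{1/2}$, with $u=x$ or $u=y$. Each such product lies in $[1,C]$ by separation.

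Also $|R(u+\ii)|\asymp1$ on $\R$. Fix an integer $K$. It follows from \eqref{eq.balance}, \eqref{eq.R} and \eqref{eq.compare} that if $\lambda$ is regular and $\Lambda$ is obtained from it by adding $2K$ boxes, then
\begin{equation}\label{eq.cost}
\min_{x\in\A_\lambda}p_\lambda(x)\ge cn^{-1/2-\ep},\qquad\PP_\alpha(\Lambda)\ge cn^{-4K\ep}\,\PP_\alpha(\lambda).
\end{equation}

Write $\langle u\rangle$ for the distance from $u$ to $2\pi\Z$, and put $\rho=n^{-4\ep}$. If $\varphi$ is the argument of $\hat\mu_\lambda(\theta)$, then
\begin{equation}\label{eq.gain}
1-|\hat\mu_\lambda(\theta)|=\int(1-\cos(\theta x-\varphi))\,\mu_\lambda(dx)\ge c\rho^2\,\mu_\lambda\{x:\langle\theta x-\varphi\rangle>\rho/2\}.
\end{equation}

\emph{Case 1: $n^{-1/2-\ep}\le|\theta|\le n^{-2\ep}$.} Let $\lambda$ be regular. The number of $x\in\A_\lambda$ with $\langle\theta x-\varphi\rangle\le\rho$ is at most
\[
C(1+|\theta|\sqrt n)(1+\rho/|\theta|)\le Cn^{1/2-2\ep}.
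\]
Their total mass is at most $Cn^{-\ep}$, so \eqref{eq.gain} is at least $cn^{-8\ep}$.

\emph{Case 2: $n^{-2\ep}\le|\theta|\le\Theta$.} Since $\Theta$ is admissible,
\begin{equation}\label{eq.adm}
\langle\theta\rangle+\langle\alpha\theta\rangle\ge c|\theta|\ge cn^{-2\ep}.
\end{equation}
Fix $\theta$ and an arbitrary $\varphi$. Call an addable box a \emph{defect} if its content $x$ satisfies $\langle\theta x-\varphi\rangle>\rho$. Let $\mathcal D$ be the set of regular partitions with at most $n^{1/2-8\ep}$ defects. We claim that, uniformly in $\theta$ and $\varphi$,
\begin{equation}\label{eq.pattern}
\PP_\alpha(\mathcal D)\le Cn^{-K\ep}.
\end{equation}

A partition $\lambda\in\mathcal D$ has at least $n^{1/2-\ep}$ addable boxes, whose contents lie in an interval of length $2L\sqrt n$. We can therefore select at least $cn^{1/2-\ep}$ disjoint pairs of consecutive points $x<x'$ of $\A_\lambda$ such that $x'-x\le Cn^\ep$ and neither box is a defect.

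The boxes of such a pair are $(i,j)$ and $(i-r',j+r)$, where $r,r'\ge1$ and $x'-x=\alpha r+r'$. Add both boxes. Then the box $(i,j+1)$, of content $x+\alpha$, is addable if $r\ge2$ or $r=r'=1$. The box $(i-r'+1,j+r)$, of content $x'-1$, is addable if $r'\ge2$ or $r=r'=1$.

At least one of these newly addable boxes is a defect. To see this, suppose that none is.
\begin{itemize}
\item If $r,r'\ge2$ or $r=r'=1$, then $\langle\alpha\theta\rangle\le2\rho$ and $\langle\theta\rangle\le2\rho$.
\item If $r\ge2$ and $r'=1$, then $\langle\alpha\theta\rangle\le2\rho$ and $\langle(\alpha r+1)\theta\rangle\le2\rho$, so $\langle\theta\rangle\le2(r+1)\rho$.
\item If $r=1$ and $r'\ge2$, then similarly $\langle\theta\rangle\le2\rho$ and $\langle\alpha\theta\rangle\le2(r'+1)\rho$.
\end{itemize}
In each case $\langle\theta\rangle+\langle\alpha\theta\rangle\le Cn^{-3\ep}$, which contradicts \eqref{eq.adm}.

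Choose $K$ of the selected pairs and add their $2K$ boxes, obtaining $\Lambda$. There are at least $cn^{K(1/2-\ep)}$ choices. The defect created by each chosen pair is still addable in $\Lambda$, and $\Lambda$ has at most $n^{1/2-8\ep}+4K$ defects in all. A pair is determined by the defect it creates, by which of the two types that defect has, and by $(r,r')$. Hence each $\Lambda$ arises at most $Cn^{K(1/2-6\ep)}$ times. Summing \eqref{eq.cost} over all $\lambda\in\mathcal D$ and all choices gives
\[
c\,n^{K(1/2-\ep)}\,n^{-4K\ep}\,\PP_\alpha(\mathcal D)\le Cn^{K(1/2-6\ep)},
\]
which is \eqref{eq.pattern}.

Apply \eqref{eq.pattern} on a $1/n$-net of pairs $(\theta,\varphi)$, with $\theta$ in the present range and $\varphi\in[0,2\pi]$. The net has $O(n^2)$ points, and $K$ is arbitrary. Passing to the nearest point of the net changes $\theta x-\varphi$ by $O(n^{-1/2})$, which is less than $\rho/2$. So w.o.p., for all such $(\theta,\varphi)$, more than $n^{1/2-8\ep}$ points $x\in\A_{\lambda(n)}$ satisfy $\langle\theta x-\varphi\rangle>\rho/2$. By \eqref{eq.cost} and \eqref{eq.gain},
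\[
1-|\hat\mu_{\lambda(n)}(\theta)|\ge cn^{-17\ep}\ge n^{-18\ep}.\qedhere
\]
\end{proof}

\end{document}
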